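# A short convergence proof for the extended supporting hyperplane algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof of the convergence theorem of Kronqvist, Lundell and Westerlund for the extended supporting hyperplane (ESH) algorithm is presented. As in their theorem, the mixed-integer problem is feasible and has bounded variables, the nonlinear constraints are convex, continuously differentiable and strictly satisfied at a known point, and the subproblems are solved exactly. With zero tolerance, the algorithm then either stops at a global optimum or generates a bounded sequence whose accumulation points are all global optima. With a positive tolerance it stops after finitely many iterations. The proof consists of one convexity inequality for the supremum of the generated cuts. It uses no separation lemma, no limit of hyperplanes, no gauge function and no convergence theorem for another algorithm.

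**Keywords** Convex MINLP · Extended supporting hyperplane (ESH) algorithm · Cutting planes · Convergence proof

## 1 Introduction

Many algorithms for convex mixed-integer nonlinear programming (MINLP) replace the nonlinear constraints by a growing collection of linear cuts and solve a sequence of mixed-integer linear programming (MILP) problems. In Kelley's method [5] and the extended cutting plane (ECP) algorithm [11], the constraints are linearized at the latest subproblem solution. In Veinott's method [9] and the ESH algorithm of Kronqvist, Lundell and Westerlund [6], that solution is first moved toward an interior point until it reaches the boundary of the nonlinear feasible set. The cuts then support the set, but they are generated away from the points they should remove. The main task in a convergence proof is to show that this displacement vanishes in the limit.

There are several ways of doing so. In [6] it is shown that each cut strictly separates the current solution, after which the line search parameter is squeezed between inner products with varying gradients. The classical theory of cutting plane methods, see, e.g., [4, 8, 12], passes to a limit of the cuts. Serrano, Schwarz and Gleixner [7] identify the ESH cuts with Kelley cuts for a gauge function and then invoke the convergence of Kelley's method. Nonsmooth and generalized convex problems are treated in [1, 10].

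In this paper, all the cuts are considered at once through their pointwise supremum. This convex function is negative at the interior point, nonpositive at a limit of MILP solutions, and zero at the corresponding limit of line search points. The third point lies on the segment between the first two, so it must equal the second.

The ingredients are familiar. The maximum of finitely many cuts is the usual cutting plane model [5], and increasing, uniformly Lipschitz sequences of such models are used in the analysis of decomposition methods, e.g., in [3]. Comparing signs along the search segment is done for a single hyperplane in [6, Lemma 1] and [7, Lemma 5]. The contribution here is to make this comparison for the supremum, where it yields convergence directly. I am not aware of an earlier proof of the theorem in this form.

The algorithm, an example and the proof are given in Sect. 2. The proof is compared with earlier ones in Sect. 3, and conclusions are drawn in Sect. 4.

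## 2 The ESH algorithm

The problem considered is

$$
\text{find } x^*\in\arg\min_{x\in L\cap C\cap Y} c^Tx, \tag{P-MINLP}
$$

where $X=\{x\in\mathbb R^N\mid \underline x_i\le x_i\le\overline x_i,\ i=1,\dots,N\}$ is a compact box and

$$
\begin{aligned}
L&=\{x\in X\mid Ax\le a,\ Bx=b\},\\
C&=\{x\in X\mid F(x)\le 0\},\qquad F=\max\{g_1,\dots,g_M\},\\
Y&=\{x\in X\mid x_i\in\mathbb Z\ \text{ for all } i\in I_{\mathbb Z}\}.
\end{aligned}
$$

Unless otherwise stated, the following assumptions from [6] are in force.

- **(A1)** The functions $g_m$ are convex and continuously differentiable on $X$.
- **(A2)** The problem is feasible. Its optimal value is denoted by $v^*$.
- **(A3)** A point $z\in X$ with $F(z)<0$ is known.

The point $z$ is called the interior point, although it may lie on the boundary of $X$ and need not belong to $Y$. The points written $z$, $x^k$ and $y^k$ below are called $x_{\mathrm{NLP}}$, $x^k_{\mathrm{MILP}}$ and $x^k$ in [6].

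### 2.1 The LP and MILP steps

The method is summarized in Algorithm 1. Only the MILP iterations are numbered, and every subproblem is solved to optimality.

> **Algorithm 1** The ESH algorithm with tolerance $\varepsilon\ge0$
>
> 1. *LP step.* Starting from $L$, perform finitely many iterations (possibly none) of the kind described below, without the integer restrictions. Call the resulting polyhedron $\Omega_0$.
> 2. *MILP step.* For $k=1,2,\dots$:
>    - (a) Find $x^k\in\arg\min\{c^Tx\mid x\in\Omega_{k-1}\cap Y\}$.
>    - (b) If $F(x^k)\le\varepsilon$, stop and return $x^k$.
>    - (c) Find $\lambda_k\in[0,1]$ such that $y^k=\lambda_kz+(1-\lambda_k)x^k$ satisfies $F(y^k)=0$.
>    - (d) Obtain $\Omega_k$ from $\Omega_{k-1}$ by adding the cut $\nabla g_m(y^k)^T(x-y^k)\le0$ for one or more of the indices $m$ with $g_m(y^k)=0$.

The line search in (c) has a solution since $F$ is continuous and $F(z)<0<F(x^k)$. Let $l_k(x)$ be the left-hand side of any one cut added in iteration $k$. The gradient inequality for $g_m$ and the construction give

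$$
l_k\le F\ \text{ on } X,\qquad l_k(y^k)=0,\qquad l_k(x^j)\le0\ \text{ for all } j>k. \tag{1}
$$

The first relation holds for every cut, including those of the LP step, so $L\cap C\subseteq\Omega_k\subseteq L$. Each MILP subproblem is therefore a relaxation of (P-MINLP) with a nonempty compact feasible set. Hence $x^k$ exists and

$$
x^k\in L\cap Y,\qquad c^Tx^k\le v^*. \tag{2}
$$

### 2.2 An example

Convergence in [6, Theorem 2] refers to subsequences. The following problem shows that this cannot be avoided:

$$
\begin{aligned}
&\text{minimize} && -x_1\\
&\text{subject to} && x_1^2+(2x_2-1)^2-2\le0,\\
&&& 0\le x_1\le2,\quad 0\le x_2\le1,\quad x_2\in\mathbb Z.
\end{aligned}
$$

Take $z=(0,1/2)$, $\varepsilon=0$ and no LP iterations, and write $u=2x_2-1$. A MILP solution with $x_1=t\in(1,2]$ and $u=s\in\{-1,1\}$ generates the cut

$$
tx_1+su\le\sqrt{2t^2+2}.
$$

Note that $t+1<\sqrt{2t^2+2}<t^2+1$. Thus the cut is redundant for $u=-s$, while for $u=s$ it lowers the upper bound on $x_1$ to

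$$
\varphi(t)=\frac{\sqrt{2t^2+2}-1}{t}\in(1,t).
$$

With $t_0=2$ and $t_{j+1}=\varphi(t_j)$, iterations $2j+1$ and $2j+2$ give $(t_j,0)$ and $(t_j,1)$ in some order. The numbers $t_j$ decrease to a fixed point of $\varphi$ in $[1,2]$, which must be $1$. However ties are broken, the iterates accumulate at both optimal solutions, $(1,0)$ and $(1,1)$.

### 2.3 Proof of convergence

The three theorems below correspond to Theorems 1–3 of [6], the second being the main result.

**Theorem 1** *Assume (A1)–(A3). If the algorithm stops at a point $x^k$ with $F(x^k)\le0$, then $x^k$ is a global optimum of (P-MINLP).*

*Proof* By (2), the point is feasible and its objective value is at most $v^*$. $\square$

**Theorem 2** *Assume (A1)–(A3) and let $\varepsilon=0$. Either the algorithm stops at a global optimum of (P-MINLP), or it generates an infinite sequence $\{x^k\}$. In the latter case the sequence has a convergent subsequence, and the limit of every convergent subsequence is a global optimum.*

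*Proof* By Theorem 1, only an infinite sequence needs to be considered. Define

$$
H(x)=\sup_{k\ge1}l_k(x),\qquad x\in X.
$$

By (1), $H\le F$ and $H(y^k)=0$ for all $k$. The functions $l_k$ are affine and share the Lipschitz constant $\max_m\max_{x\in X}\|\nabla g_m(x)\|$, so $H$ is convex and continuous.

Since $X$ is compact, $\{x^k\}$ has a convergent subsequence. Take any such subsequence, with limit $\tilde x$, and refine it so that also $\lambda_k\to\lambda\in[0,1]$. Along it,

$$
y^k\to\tilde y=\lambda z+(1-\lambda)\tilde x,
$$

and so $H(\tilde y)=F(\tilde y)=0$. Each cut is satisfied by all later iterates and hence by $\tilde x$, i.e., $H(\tilde x)\le0$. Therefore

$$
0=H(\tilde y)\le\lambda H(z)+(1-\lambda)H(\tilde x)\le\lambda F(z). \tag{3}
$$

As $F(z)<0$, this forces $\lambda=0$, so $\tilde x=\tilde y\in C$. Finally, $L\cap Y$ is closed, so (2) gives $\tilde x\in L\cap Y$ and $c^T\tilde x\le v^*$. Thus $\tilde x$ is a global optimum. $\square$

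Since the sets $\Omega_k$ are nested, the values $c^Tx^k$ are nondecreasing. In an infinite run, the whole sequence of these lower bounds therefore converges to $v^*$.

**Theorem 3** *Assume (A1)–(A3) and let $\varepsilon>0$. The algorithm stops after finitely many iterations at a point $x^k\in L\cap Y$ with $F(x^k)\le\varepsilon$ and $c^Tx^k\le v^*$. The same holds with $F(x^k)<\varepsilon$ in both the stopping test and the conclusion.*

*Proof* With either test, a run that never stops has $F(x^k)\ge\varepsilon$ for all $k$, so none of its accumulation points lies in $C$. It is also a valid run with zero tolerance, which contradicts Theorem 2. The remaining claims are (2). $\square$

**Remark 1** As observed in [6], (A3) can be dispensed with when $\varepsilon>0$. Take any $z\in C$ and apply Theorem 3, with tolerance $\varepsilon/2$, to the functions $g_m-\varepsilon/2$. The point returned lies in $L\cap Y$ and satisfies $F\le\varepsilon$. Its objective value is at most $v^*$, since the modified problem is a relaxation.

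### 2.4 Nonlinear objectives and more general cuts

The objective function and the set $L\cap Y$ enter the proofs only through the continuity of the former and the closedness of the latter. Theorems 1–3 therefore also cover the variants in [6, Sect. 2.7], where a quadratic objective or quadratic constraints are kept in the subproblems.

The next result is not needed for the theorems above. It shows that the argument does not depend on differentiability, on an exact line search or even on bounded slopes.

**Theorem 4** *Assume (A2) and (A3), and let $F$ be continuous and convex on the box $X$. Suppose that, whenever steps (c) and (d) are reached, they are replaced by the choice of a point $y^k$ on the segment between $z$ and $x^k$ and the addition of an affine cut $l_k(x)\le0$ such that*

$$
l_k\le F\ \text{ on } X,\qquad l_k(y^k)=F(y^k)\ge0 .
$$

*Then the conclusions of Theorems 1–3 hold.*

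*Proof* Relation (2) is unaffected, so it suffices to show again that $\tilde x\in C$. Define $H$, $\tilde x$, $\lambda$ and $\tilde y$ as in the proof of Theorem 2. Then $H$ is convex, $H\le F$, $H(\tilde x)\le0$ and $H(y^k)=F(y^k)$.

In place of continuity, the upper semicontinuity of a finite convex function on a polytope [2] is used. For a box it can be checked directly. Choose $r>0$ smaller than every nonzero distance from a coordinate of $\tilde y$ to one of its bounds. Let $y\in X$ satisfy $0<t\le1$, where $t=\|y-\tilde y\|_\infty/r$. Then $w=\tilde y+(y-\tilde y)/t$ lies in $X$, because each coordinate moves by at most $r$, and only toward a bound that it does not already attain. Since $y=(1-t)\tilde y+tw$,

$$
H(y)\le(1-t)H(\tilde y)+t\max_XF .
$$

This also holds for $t=0$. Setting $y=y^k$ and passing to the limit along the subsequence gives $0\le F(\tilde y)\le H(\tilde y)$. As in (3), $H(\tilde y)\le\lambda F(z)\le0$. Hence $\lambda=0$ and $F(\tilde x)=F(\tilde y)=0$. $\square$

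The existence of the cuts is a hypothesis of Theorem 4. Under (A1) they exist at every $y^k$ with $F(y^k)\ge0$: take

$$
l_k(x)=g_m(y^k)+\nabla g_m(y^k)^T(x-y^k),\qquad\text{where } g_m(y^k)=F(y^k).
$$

This is the cut used in practice in [6, Eq. (21)], and the choice $y^k=x^k$ gives the ECP algorithm. That both methods fit into one scheme is well known [4, 8].

## 3 Comparison with earlier proofs

All the proofs use compactness to obtain an accumulation point, and the relaxation property (2) to pass from feasibility to optimality. They differ in how feasibility is established.

In [6] this is done in Lemmas 1 and 3. Strict separation of $x^k$ is proved first. Two consecutive members of a subsequence are then inserted into the same cut, and $\lambda_k\to0$ is deduced from a sandwich inequality. Because the gradient changes from term to term, this deduction requires both an upper bound on the gradients and a uniform positive lower bound on $\nabla g_m(y^k)^T(x^k-z)$. Inequality (3) replaces both lemmas. The proof in Sect. 2.3 never shows, or uses, that a cut removes the point from which it was generated.

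The proof in [7] is a reduction. It introduces the gauge function centered at $z$, proves strict separation, normalizes each cut and shows that the normalized normal is a subgradient of the gauge at $x^k$. The limiting argument is then supplied by the convergence theorem for Kelley's method with a nonsmooth constraint. The reduction explains the relation between the two algorithms and also handles convex sets described by nonconvex functions, which are not considered here. For Theorem 2, however, none of these steps is needed, and the convergence of Kelley's method under (A1)–(A3) is itself a case of Theorem 4.

The closest argument is the classical passage to a limiting cut, cf. [4, 12]. There the subsequence is refined until the cut normals converge as well. Their limit is identified as a gradient or subgradient at $\tilde y$, and the limiting cut is shown to be satisfied by $\tilde x$ and yet to separate $\tilde x$ if it is infeasible. The final comparison of signs is of the same kind as (3). The saving is that $H$ is defined outright, so no limiting cut has to be extracted or identified. The bound on the gradients, on which that extraction relies, serves here only as a quick way to see that $H$ is continuous, and Theorem 4 removes it.

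## 4 Conclusions

The convergence theorem for the ESH algorithm has been proved under its original assumptions from three immediate properties of the cuts: they underestimate $F$, they vanish where they are generated, and they are satisfied by all later iterates. For the supremum of the cuts, these properties and one convexity inequality show that every accumulation point is feasible, and hence optimal. The same argument applies to continuous convex constraints on a box whenever the cuts in Theorem 4 are available.
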